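\documentclass[12pt]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\eref[1]{$(\ref{#1})$}
\renewcommand\b{{\mathbf{b}}}
\newcommand\e{{\mathbf{e}}}
\newcommand\g{{\mathbf{g}}}
\newcommand\p{{\mathbf{p}}}
\renewcommand\u{{\mathbf{u}}}
\newcommand\x{{\mathbf{x}}}
\newcommand\y{{\mathbf{y}}}
\newcommand\R{{\mathbf{R}}}
\newcommand\err{{\mathcal{E}}}
\newcommand\kry{{\mathcal{K}}}
\title{A line search threshold for Vavasis's secant method on quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We determine, up to a constant factor, how accurate the line search must
be for Vavasis's secant method to converge on a strictly convex quadratic
function. Suppose that the method needs $d\ge2$ iterations from the given
starting point when the search is exact. If the relative error in the
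$k$th step length is eventually at most $c_dk^{-1+1/d}\log k$, then the
method converges to the minimizer. If errors up to $C_dk^{-1+1/d}\log k$
are allowed, then suitably chosen steps make it converge to a different
point. The positive constants $c_d$ and $C_d$ depend only on $d$. In
particular, no fixed strong Wolfe tolerance guarantees convergence, even
on a quadratic in two variables.
\end{abstract}

\section{Iterated change of basis with an inexact line search}

Vavasis \cite{Vavasis} proposed to minimize a differentiable function
$f:\R^n\rightarrow\R$ by alternating steepest descent steps with rank-one
changes of variables. He calls the method SDICOV. In the original
variables it reads as follows, where $\x_0$ is given and $L_0=I$.
\begin{tabbing}
++++\=++\=++\=++\=\kill
\> {\bf Algorithm SDICOV} \\
{[1]}\>for $k=1,2,\ldots$ \\
{[2]}\>\>$\p_k:=-L_{k-1}^T\nabla f(\x_{k-1})$; stop if $\p_k=0$; \\
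{[3]}\>\>choose $\alpha_k>0$ by a line search on
$\phi_k(\alpha)=f(\x_{k-1}+\alpha L_{k-1}\p_k)$; \\
{[4]}\>\>$\x_k:=\x_{k-1}+\alpha_kL_{k-1}\p_k$; \\
{[5]}\>\>$\g_k:=-L_{k-1}^T\nabla f(\x_k)$; \\
{[6]}\>\>$L_k:=L_{k-1}(I+\p_k\g_k^T/\Vert\p_k\Vert^2)$; \\
{[7]}\> end
\end{tabbing}
We measure the error of the search in line [3] by
$$\tau_k=\frac{\phi_k'(\alpha_k)}{\phi_k'(0)}=\frac{\p_k^T\g_k}{\p_k^T\p_k}.$$
It is proved in \cite{Vavasis} that exact searches ($\tau_k=0$) make SDICOV
a secant method which, on quadratics, reproduces linear conjugate gradient.
That paper also permits inexact searches and observes that $|\tau_k|<1$ is
enough to obtain descent directions. Its experiments use the tests
$|\tau_k|\le0.2$ and $|\tau_k|\le0.7$. It makes no convergence claim for
such searches. Our purpose is to find out how far its convergence theorem
for quadratics extends to them.

Throughout, $f(\x)=\x^TA_0\x/2-\b^T\x$ with $A_0$ symmetric positive
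definite, and arithmetic is exact. Then $\alpha_k$ is $1-\tau_k$ times the
exact step length, so $|\tau_k|$ is the relative error in the step. Let
$d$ be the dimension of
$$\kry={\rm span}(\p_1,A_0\p_1,A_0^2\p_1,\ldots).$$
This is the number of iterations that SDICOV takes with exact searches.
We have $d\ge2$ unless $\nabla f(\x_0)$ is zero or an eigenvector of $A_0$.
It turns out that the same number $d$ governs the accuracy that is needed.

\begin{theorem}
\label{thm:main}
For each $d\ge2$ there are constants $0<c_d<C_d$ with the following
property. Let $f$ be any strictly convex quadratic, let $\x_0$ be any
point for which $\dim\kry=d$, and let $\sigma_1,\sigma_2,\ldots\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sigma_k\le c_dk^{-1+1/d}\log k$ for all large $k$, then
every run of SDICOV with $|\tau_k|\le\sigma_k$ for all $k$ stops at or
converges to the minimizer.
\item[(b)] If $\sigma_k\ge C_dk^{-1+1/d}\log k$ for all large $k$, then
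some run of SDICOV with $0<\tau_k\le\sigma_k$ for all $k$ converges to a
point that is not the minimizer.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $0<\sigma<1$ and $\beta\ge0$. For $f$, $\x_0$ and $d\ge2$ as above,
the test $|\tau_k|\le\sigma k^{-\beta}$ guarantees convergence to the
minimizer if and only if $\beta\ge1-1/d$. It guarantees this for all
strictly convex quadratics, in all dimensions and from all starting
points, if and only if $\beta\ge1$.
\end{corollary}

We remark that
$f(\x_{k-1})-f(\x_k)=\frac12(1+\tau_k)\alpha_k|\phi_k'(0)|$. The steps in
part (b) therefore satisfy the Armijo condition with constant $1/2$. Taking
$\sigma_k$ constant shows that the strong Wolfe conditions, with any Armijo
constant up to $1/2$ and any curvature constant, admit a failing run on
every strictly convex quadratic and from every starting point with $d\ge2$.

The classical methods behave differently. On a strictly convex quadratic,
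any fixed tolerance $\sigma<1$ suffices for steepest descent, for BFGS
\cite{Powell}, and more generally for the restricted Broyden class treated
in \cite{BNY}. Any $\sigma<1/2$ suffices for Fletcher-Reeves conjugate
gradient \cite{AlBaali}. The effect of line search errors on the rate of
convergence of variable metric methods was studied by Lenard \cite{Lenard}
and Stoer \cite{Stoer}. Failures of BFGS under Wolfe searches were found by
Dai \cite{Dai} and Diao \cite{Diao} on nonconvex functions. The closest
result that we know is that of Liu, Wang, Wen, Yuan and Zhang \cite{DFP},
who make DFP fail under strong Wolfe searches on a strongly convex function.
Their function is built by interpolating a prescribed trajectory and is not
quadratic; indeed, they prove that DFP converges on strongly convex
functions of two variables with a locally Lipschitz Hessian. In
Theorem~\ref{thm:main} the function is given, and only the step lengths can
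be chosen. We know of no earlier convergence analysis of SDICOV with
inexact searches.

Our proofs use three standard devices. We follow the spectral weights of
the gradient, as Akaike \cite{Akaike} did for steepest descent. We locate
eigenvalues by a secular equation, as in Golub \cite{Golub}. Finally, the
potential function in Section~\ref{sec:conv} extends the trace and
determinant argument of Powell \cite{Powell} to all coefficients of the
characteristic polynomial.

\section{One iteration on a quadratic function}
\label{sec:one}

In this section we obtain exact formulas for a single iteration. Put
$A_k=L_k^TA_0L_k$. We call $(A,\p)=(A_{k-1},\p_k)$ the {\em state} before
iteration $k$, and we mark quantities after the iteration with a plus sign.
Let
$$\pi=\p^T\p,\qquad a=\p^TA\p/\pi,\qquad \delta=\pi/a,\qquad
\err=\p^TA^{-1}\p.$$
Thus $\err=2(f(\x_{k-1})-\min f)$. A step with error $\tau\in(-1,1)$ has
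$\alpha=(1-\tau)/a$ and
$$\g=\p-\alpha A\p,\qquad l=I+\p\g^T/\pi,\qquad A_+=l^TAl,\qquad
\p_+=(1+\tau)\g.$$
It follows that $\det A_+=(1+\tau)^2\det A$ and
\begin{equation}
\err_+=\err-(1-\tau^2)\delta,\qquad
(\x_k-\x_{k-1})^TA_0(\x_k-\x_{k-1})=(1-\tau)^2\delta.
\label{eq:err}
\end{equation}
As observed in \cite{Vavasis}, an invariant subspace of $A$ that contains
$\p$ also contains $\g$ and is invariant under $l$ and $l^T$. On its
orthogonal complement $l$ is the identity. We may therefore restrict all
states to $\kry$, and from now on the dimension is $d$. If $\p$ is an
eigenvector of $A$, then a step multiplies its eigenvalue by $(1+\tau)^2$,
multiplies $\p$ by $\tau(1+\tau)$, and changes nothing else.

Choose an orthonormal basis with $\e_1=\p/\Vert\p\Vert$ and
$A\e_1=a(\e_1+t\e_2)$, where $t\ge0$. Let $S$ be the Schur complement of
the first diagonal entry of $A$. Then $A=a\u\u^T+(0\oplus S)$ with
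$\u=\e_1+t\e_2$. Since $(0\oplus S)\p=0$, we obtain
\begin{equation}
\begin{split}
A_+&=a\u_+\u_+^T+(0\oplus S),\qquad \u_+=l^T\u=(1+\tau)\e_1+\tau t\e_2,\\
\p_+&=(1+\tau)\Vert\p\Vert\,(\tau\e_1-(1-\tau)t\e_2).
\end{split}
\label{eq:step}
\end{equation}
We introduce the polynomials
$$P(z)=\det(I+zA),\qquad R(z)=P(z)\,\p^T(I+zA)^{-1}\p,$$
$$D(z)=\det(I+zS),\qquad E(z)=\det(I+zS'),$$
where $S'$ is $S$ without its first row and column ($E=1$ if $d=2$). They
have degrees $d$, $d-1$, $d-1$ and $d-2$, and positive coefficients.

\begin{lemma}
\label{lem:poly}
We have $P=D+za(D+t^2E)$ and $R=\pi(D+zat^2E)$. After the step,
\begin{eqnarray*}
P_+&=&D+za\left((1+\tau)^2D+\tau^2t^2E\right),\\
R_+&=&(1+\tau)^2\pi\left(\tau^2D+(1-\tau)^2t^2E+zat^2E\right).
\end{eqnarray*}
\end{lemma}
\begin{proof}
Let $W=I+z(0\oplus S)$. Its determinant is $D$, and the leading $2\times2$
block of $W^{-1}$ is ${\rm diag}(1,E/D)$. For any $\u$ and $\y$ in the span
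of $\e_1,\e_2$, the Sherman-Morrison formula shows that
$V=W+za\u\u^T$ satisfies
\begin{eqnarray*}
\det V&=&D+za(u_1^2D+u_2^2E),\\
(\det V)\,\y^TV^{-1}\y&=&y_1^2D+y_2^2E+za(y_1u_2-y_2u_1)^2E.
\end{eqnarray*}
Apply this to $(\u,\p)$ and to $(\u_+,\p_+)$. In the second case use
$\tau\cdot\tau t+(1-\tau)t(1+\tau)=t$.
\end{proof}

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $A$, and let
$w_j$ be the squared component of $\p$ along the $j$th unit eigenvector.
Call the state {\em regular} if the $\lambda_j$ are distinct and all $w_j$
are positive. The initial state is regular by the definition of $\kry$. Put
$$X_j=w_j/\lambda_j,\qquad v_j=\lambda_jw_j/(\pi a)\qquad(1\le j\le d),$$
so that $\sum_{j\ge1}X_j=\err$ and $\sum_{j\ge1}v_j=1$. For $0<\tau<1$ we
also put
$$v_0=\frac{\tau^2}{1-\tau^2},\qquad
\lambda_0=\frac{(1+2\tau)a}{1-\tau^2},\qquad
\nu=\lambda_0+v_0a=\frac{1+\tau}{1-\tau}\,a.$$

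\begin{lemma}
\label{lem:secular}
Suppose that the state is regular, $0<\tau<1$, and $\lambda_0$ is not an
eigenvalue of $A$. Then the eigenvalues of $A_+$ are the zeros of
$$\Psi(z)=\sum_{j=0}^d\frac{v_j}{z-\lambda_j},$$
and at the zero $z=\lambda_j^+$ we have
\begin{equation}
X_j^+=\frac{\delta}{z^2|\Psi'(z)|}\left(\frac{z-\nu}{z-\lambda_0}\right)^2.
\label{eq:X}
\end{equation}
From a regular state, all but finitely many $\tau\in(0,1)$ lead to a
regular state.
\end{lemma}
\begin{proof}
Let $\bar P=\det(zI-A)$, $\bar R=\bar P\,\p^T(zI-A)^{-1}\p$,
$\bar D=z^{d-1}D(-1/z)$ and $\bar F=at^2z^{d-2}E(-1/z)$. Replacing $z$ by
$-1/z$ in Lemma~\ref{lem:poly} gives
$$\bar P=(z-a)\bar D-z\bar F,\qquad \bar R=\pi(\bar D-\bar F),\qquad
\bar P_+=(z-(1+\tau)^2a)\bar D-\tau^2z\bar F,$$
$$\bar R_+=(1+\tau)^2\pi\left(\tau^2\bar D+((1-\tau)^2z/a-1)\bar F\right).$$
The first two identities yield $a\bar D=z\bar R/\pi-\bar P$, that is,
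$\bar D/\bar P=\sum_{j\ge1}v_j/(z-\lambda_j)$. Hence
$$\bar P_+=\tau^2\bar P+(1-\tau^2)(z-\lambda_0)\bar D
=(1-\tau^2)(z-\lambda_0)\bar P\,\Psi.$$
The function $\Psi$ has one simple zero between each two consecutive poles,
and these $d$ zeros are all the roots of $\bar P_+$.

At such a zero we may eliminate $\bar F$ by means of $\bar P_+=0$. This gives
\begin{eqnarray*}
\bar R_+&=&\frac{(1+\tau)^2\pi\bar D}{\tau^2az}
\left(\tau^4az+((1-\tau)^2z-a)(z-(1+\tau)^2a)\right)\\
&=&\frac{(1+\tau)^2\pi\bar D}{\tau^2az}\left((1-\tau)z-(1+\tau)a\right)^2\\
&=&\frac{(1-\tau^2)\delta\bar D}{v_0z}(z-\nu)^2.
\end{eqnarray*}
There we also have $\bar D=-v_0\bar P/(z-\lambda_0)$ and
$\bar P_+'=(1-\tau^2)(z-\lambda_0)\bar P\Psi'$. Since
$w_j^+=\bar R_+/\bar P_+'$ and $\Psi'<0$, formula \eref{eq:X} follows.

The new state is therefore regular unless $\lambda_0$ is an eigenvalue of
$A$ or $\Psi(\nu)=1/a+\sum_{j\ge1}v_j/(\nu-\lambda_j)$ vanishes. Both
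$\lambda_0$ and $\nu$ increase strictly with $\tau$, so only finitely many
$\tau$ are excluded.
\end{proof}

\section{Convergence below the threshold}
\label{sec:conv}

Here we prove Theorem~\ref{thm:main}(a). The idea is to give each step a
level between $1$ and $d$, and to show that in a failing run the levels
behave like the digits of a counter with limited range.

Write $P_j,D_j,E_j$ for the coefficients of $z^j$ in $P,D,E$, and $r_j$ for
the coefficient of $z^{j-1}$ in $R$. Define
$$\chi_j=\frac{t^2E_{j-1}}{D_{j-1}}\quad(1\le j\le d),\qquad
\psi_j=\frac{at^2E_{j-1}}{D_j}\quad(0\le j\le d-1),$$
so that $\chi_d=\psi_0=0$. Let
$$\mu=\max_{1\le j\le d-1}\min(\chi_j,\psi_j),\qquad
\gamma=\log\frac{2+\mu}{2+\tau^2\mu}\ge0.$$
The {\em level} of the step is the least $i\ge1$ such that $\chi_j\le\mu$
for all $j\ge i$. Observe that $\psi_{i-1}\le\mu$, because either $i=1$ or
$\chi_{i-1}>\mu$. By Lemma~\ref{lem:poly}, $\err=r_d/P_d=\delta(1+\psi_{d-1})$.
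Thus \eref{eq:err} becomes
\begin{equation}
\err_+=\left(1-\frac{1-\tau^2}{1+\psi_{d-1}}\right)\err.
\label{eq:ratio}
\end{equation}

\begin{lemma}
\label{lem:level}
A step of level $i$ satisfies $P_j^+\le e^{2|\tau|}P_j$ for all $j$, and
\begin{eqnarray}
P_1^+\cdots P_d^+&\le&e^{2d|\tau|-\gamma}P_1\cdots P_d,\label{eq:pot}\\
r_j^+&\le&(1+\tau)^2(1+4\mu)\,r_j\qquad(j\ge i),\label{eq:slow}\\
r_i^+&\le&(4\tau^2+20\mu)\,r_i.\label{eq:fast}
\end{eqnarray}
\end{lemma}
\begin{proof}
Let $\omega_j=at^2E_{j-1}/(D_j+aD_{j-1})$. Comparing coefficients in
Lemma~\ref{lem:poly} gives
$$\frac{P_j^+}{P_j}\le(1+|\tau|)^2\frac{1+\tau^2\omega_j}{1+\omega_j},\qquad
\frac{r_j^+}{r_j}=(1+\tau)^2\,
\frac{\tau^2+(1-\tau)^2\chi_j+\psi_{j-1}}{1+\psi_{j-1}}.$$
For $1\le j<d$ we have $\omega_j\ge\min(\chi_j,\psi_j)/2$, so
$\omega_j\ge\mu/2$ for some $j$. This proves the assertions about $P$. The
other two follow from $\chi_j\le\mu$ for $j\ge i$ and $\psi_{i-1}\le\mu$.
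\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider an infinite run in which $|\tau_k|\le ck^{-1+1/d}\log k$ for large
$k$ and $\err$ decreases to a positive limit. We show that $c$ is bounded
below by a positive number depending only on $d$. The letter $C$ denotes
constants depending only on $d$, and $N$ is an integer that is sufficiently
large in terms of $c$ and the run. Put
$$\ell=\log N,\qquad M=2cdN^{1/d},\qquad Z=N^{1/(2d)}.$$
Then $\sum_{k\le2N}|\tau_k|\le M\ell$, and $|\tau_k|\le N^{-1/3}$ for
$N<k\le2N$.

During the first $2N$ steps, the trace $P_1$ is at most $e^{CM\ell}$ by
Lemma~\ref{lem:level}. The determinant is $\det A_0$ times a product of
factors $(1+\tau_k)^2$, so it is at least $e^{-CM\ell}$. Hence
$|\log\lambda_j|\le CM\ell$ for all $j$. Since
$R(z)=\sum_jw_j\prod_{s\ne j}(1+z\lambda_s)$ and $\err$ stays between two
positive constants, we conclude that
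\begin{equation}
|\log P_j|\le CM\ell,\qquad|\log r_j|\le CM\ell\qquad(1\le j\le d).
\label{eq:range}
\end{equation}
From now on we look only at the steps $N<k\le2N$. By \eref{eq:pot} and
\eref{eq:range}, their $\gamma_k$ have sum at most $CM\ell$.

First we discard a few steps. If $\mu_k\ge Z$, then
$\gamma_k\ge-\log(\tau_k^2+2/Z)\ge\ell/(3d)$, so there are at most $CM$
such steps. Next, by \eref{eq:ratio}, the sum of $1/(1+\mu_k)$ over all
steps of level $d$ in the run is finite. Therefore only $O(Z)=o(M)$ steps
of level $d$ have $\mu_k<Z$. We discard the steps of both kinds.

A remaining step has $\tau_k^2\mu_k\le1$ and $\tau_k^2\le1/4$, and hence
$\gamma_k\ge\log(1+\mu_k/4)\ge\frac14\log(1+\mu_k)$. Thus the numbers
$$\hat\gamma_k=|\tau_k|+\log(1+\mu_k)$$
of the remaining steps have sum at most $CM\ell$, and each is at most
$\ell$. Start a new block after each discarded step, and also whenever the
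sum of $\hat\gamma_k$ in the current block reaches $\ell$. This divides the
remaining steps into at most $CM$ blocks of consecutive steps. In each
block all levels are less than $d$ and $\sum\hat\gamma_k\le2\ell$.

Now let $J$ be an interval within a block, all of whose steps have level at
most $i$. We claim that $J$ contains at most $CM$ steps of level $i$. At
most $4\ell Z=o(M)$ steps of $J$ have $\mu_k>1/Z$. By \eref{eq:fast}, every
other step of level $i$ multiplies $r_i$ by at most
$4N^{-2/3}+20/Z\le e^{-\ell/(3d)}$. By \eref{eq:slow}, the rest of the
steps of $J$ together multiply $r_i$ by at most
$\exp(4\sum\hat\gamma_k)\le e^{8\ell}$. The claim now follows from
\eref{eq:range}.

By induction on $i$, such an interval has at most $(CM+1)^i-1$ steps. Taking
$i=d-1$ and adding up the blocks and the discarded steps, we obtain
$N\le(CM)^d=(2cdC)^dN$ for a suitable $C$. This is impossible if
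$c<1/(2dC)$. For such $c$, every infinite run has $\err\rightarrow0$, and
so it converges to the minimizer.
\end{proof}

\section{Steps with separated eigenvalues}
\label{sec:sep}

The failing run will spend its time in states whose eigenvalues are far
apart. This section describes two kinds of steps in such states, and then
shows how to produce well separated eigenvalues from any regular state.

In the next lemma, $x\approx y$ means $x/y=1+O(\sqrt\epsilon)$, where the
implied constant depends only on $d$. In particular, the estimates for a
plain step are uniform as $\tau\rightarrow0$.

\begin{lemma}
\label{lem:sep}
Let $\epsilon$ be sufficiently small in terms of $d$, and let
$0<\tau\le1/4$. Consider a regular state and indices $i$ and
$u\in\{i-1,i\}$, $u\ge1$, such that
$$\lambda_{j+1}\le\epsilon\lambda_j\ \ (1\le j<d),\qquad
w_j\le\epsilon w_i\ \ (j\ne i),\qquad v_j\le\epsilon\ \ (j\ne0,u).$$
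Call the step {\em plain} if $u=i$. Call it a {\em transfer} if $u=i-1$,
and in this case assume $\tau^4\ge\epsilon$. Then the new state is regular,
$\delta\approx v_iX_i$, and
$$\begin{array}{lll}
\lambda_j^+\approx\lambda_j,&X_j^+\approx(1-\tau^2)^2v_jv_iX_i&(j<u),\\[2pt]
\lambda_j^+\approx\lambda_j,&X_j^+\approx X_j&(j>i).
\end{array}$$
For a plain step,
$$\lambda_i^+\approx(1+\tau)^2\lambda_i,\qquad X_i^+\approx\tau^2X_i.$$
For a transfer,
$$\begin{array}{ll}
\lambda_{i-1}^+\approx\tau^2\lambda_{i-1},&
X_{i-1}^+\approx(1-\tau^2)^2\tau^{-2}v_iX_i,\\[2pt]
\lambda_i^+\approx(1+\tau)^2\tau^{-2}\lambda_i,&X_i^+\approx X_i.
\end{array}$$
\end{lemma}
\begin{proof}
The hypotheses give $\pi\approx w_i$ and $v_u\approx1$. Therefore
$$v_i\approx\lambda_i/a,\qquad\delta\approx v_iX_i,\qquad
v_j/\lambda_j\le\epsilon/a\quad(j\ne0,i).$$
In a plain step $a\approx\lambda_i$. In a transfer,
$\lambda_i=O(\epsilon a)$ and $a=O(\epsilon\lambda_{i-1})$. In both cases
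$\lambda_0$ and $\nu$ lie in $[a,2a]$. We may assume that
$\lambda_0\ne\lambda_i$, since this excludes at most one $\tau$, for which
the estimates follow by continuity. We now locate the $d$ zeros of $\Psi$
and evaluate \eref{eq:X} at each. The values obtained are positive, which
proves regularity.

First let $j<u$ or $j>i$. Put $h(z)=\Psi(z)-v_j/(z-\lambda_j)$ and
consider $|z-\lambda_j|\le\lambda_j/2$. Every other pole $\lambda_s$ is at
distance at least $\frac12\max(z,\lambda_s)$ from $z$. If $j<u$, the terms
with indices $0$ and $u$ dominate, and $h(z)\approx(1+v_0)/z$. If $j>i$,
the terms with indices $0$ and $i$ dominate, and
$$h(z)\approx-\frac1a-\frac{v_0}{\lambda_0}=-\frac{\nu}{a\lambda_0}.$$
With $h_0=h(\lambda_j)$, we have in both cases $h'=O(|h_0|/\lambda_j)$ and
$v_j=O(\epsilon\lambda_j|h_0|)$. Consequently $v_j+(z-\lambda_j)h(z)$
changes sign on the interval. Its zero satisfies $z\approx\lambda_j$ and
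$z-\lambda_j\approx-v_j/h_0$, so $|\Psi'(z)|\approx h_0^2/v_j$. For $j<u$,
formula \eref{eq:X} now gives $X_j^+\approx\delta v_j/(1+v_0)^2$, as
required. For $j>i$ it gives $X_j^+\approx\delta v_ja^2/\lambda_j^2=X_j$.

In a plain step, the remaining zero $z$ lies between $\lambda_i$ and
$\lambda_0$. There the terms of $\Psi$ with indices other than $0$ and $i$
are $O(\epsilon/a)$, and their derivatives are $O(\epsilon/a^2)$. Thus
$\Psi(z)=0$ implies $z-\lambda_0\approx-v_0(z-\lambda_i)$, and so
$$z-\nu=-v_0z+O(\sqrt\epsilon\,v_0a).$$
Hence $z\approx\nu/(1+v_0)\approx(1+\tau)^2\lambda_i$ and
$z-\nu\approx-v_0z$. Also $(z-\lambda_0)^2|\Psi'(z)|\approx v_0+v_0^2$.
Therefore $X_i^+\approx\delta v_0/(1+v_0)\approx\tau^2X_i$.

In a transfer there are two remaining zeros, and $v_0\ge\sqrt\epsilon$. For
$z$ between $\tau^2\lambda_{i-1}/2$ and $2\tau^2\lambda_{i-1}$ we have
$a/z=O(\sqrt\epsilon)$. The terms with indices other than $0$ and $i-1$ are
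$O(\epsilon/z)$, with derivatives $O(\epsilon/z^2)$. So $\Psi$ changes sign
on this interval, at a point where
$v_0/z\approx1/(\lambda_{i-1}-z)$. At this zero
$z\approx\tau^2\lambda_{i-1}$ and $z^2|\Psi'(z)|\approx v_0(1+v_0)$, which
gives the formula for $X_{i-1}^+$.

Finally, for $z$ between $\lambda_i/(2\tau^2)$ and $3\lambda_i/\tau^2$ we
have $z/a=O(\sqrt\epsilon)$. The terms with indices other than $0$ and $i$
are $O(\epsilon/a)$, with derivatives $O(\epsilon/(az))$. So $\Psi$ changes
sign at a point where $v_i/(z-\lambda_i)\approx v_0/\lambda_0$. At this zero,
$$z\approx\frac{\nu\lambda_i}{av_0}=\frac{(1+\tau)^2}{\tau^2}\lambda_i,\qquad
\frac{z-\lambda_i}{z}\approx\frac{\lambda_0}{\nu},\qquad
|\Psi'(z)|\approx\frac{v_i}{(z-\lambda_i)^2}.$$
Thus \eref{eq:X} gives $X_i^+\approx\delta/v_i\approx X_i$.
\end{proof}

\begin{lemma}
\label{lem:steer}
Let $\Lambda_1>\cdots>\Lambda_d>\lambda>0$, let $\sigma,\theta\in(0,1)$,
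and put $n_0=\lceil\sigma^{-1}\log(\Lambda_1/\lambda)\rceil$. From any
regular state of dimension $d\ge1$ with spectrum in $(\lambda,\Lambda_d)$,
at most $d(d+n_0)$ steps with $0<\tau<\sigma$ lead to a regular state with
$$|\lambda_j/\Lambda_j-1|<\theta\quad(1\le j\le d),\qquad
w_j<\theta w_{j+1}\quad(1\le j<d).$$
\end{lemma}
\begin{proof}
We begin with two observations. First, by \eref{eq:step}, an exact step from
a regular state of dimension at least $2$ gives $A_+=a\oplus S$, with $\p_+$
a nonzero multiple of $\e_2$. Later steps act only on $(S,\p_+)$. This
smaller state is regular: in the Lanczos basis generated by $\p$, the matrix
$A$ is unreduced tridiagonal, and hence so is $S$. Moreover, $a$ and the
eigenvalues of $S$ lie between the extreme eigenvalues of $A$, because
$S^{-1}$ is a principal submatrix of $A^{-1}$.

Second, consider finitely many steps with $0\le\tau<\sigma$ that start from
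a regular state and never give $\p=0$. The final state depends continuously
on the errors. By Lemma~\ref{lem:secular} we can perturb the errors one
after another, as little as we wish, so that they are positive and all
states are regular.

Now we use induction on $d$. Take $d-1$ exact steps. Then $\p$ is an
eigenvector, and the spectrum is still in $(\lambda,\Lambda_d)$. Since
$(1+\sigma)^{2n_0}>\Lambda_1/\lambda$, a further $n_0$ steps with
$0<\tau<\sigma$ raise the eigenvalue of $\p$ to $\Lambda_1$ and leave the
others unchanged. This settles $d=1$.

If $d>1$, perturb these steps to obtain a regular state in which $a$ is
close to $\Lambda_1$ and the spectrum of $S$ lies in $(\lambda,\Lambda_d)$.
Take one exact step, and apply the induction hypothesis to $(S,\p_+)$ with
$\Lambda_2,\ldots,\Lambda_d$. If $\theta$ is small, as we may assume, the
result has simple eigenvalues and satisfies all the required strict
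inequalities, with $w_1=0$. One more perturbation makes all errors positive
and the final state regular. At most $d+n_0$ steps were added to those of
the smaller problem.
\end{proof}

\section{Failure above the threshold}
\label{sec:fail}

In this section we prove Theorem~\ref{thm:main}(b). The run is divided into
phases, and phase $m$ has $m^{d-1}$ steps. Most of them are plain steps with
$i=1$, each of which increases $\lambda_1$ slightly. A bounded number of
transfers pass part of the gain down to the other eigenvalues, so that all
the ratios $\lambda_j/\lambda_{j+1}$ grow. Throughout, the error component
$X_d$ is left almost untouched.

Fix the constants
$$K_i=(2d+6)(d-i)\quad(0\le i\le d),\qquad G=K_0+4,$$
$$b_i=(G+2)^{d-i}\quad(2\le i\le d),\qquad b_{d+1}=0,\qquad
\kappa=2db_2+G.$$
In phase $m$ we use the parameters
$$Q=Q(m)=m^m,\qquad\sigma=\sigma(m)=\kappa m^{1-d}\log m.$$
The phase consists of one call ${\rm Step}(d)$ to the following pair of
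procedures. In them, $\lambda_j$ and $X_j$ always refer to the current
state. The iteration in line [4] of ${\rm Step}(i)$ is called an
{\em $i$-step}. For $2\le i\le d$, the first $b_i$ of the $i$-steps in the
phase are designated as transfers. All other steps are designated as plain.
\begin{tabbing}
++++\=++\=++\=++\=\kill
\> {\bf Procedure} ${\rm Step}(i)$, with an optional target $T$ \\
{[1]}\>$T_j':=Q^{-1}(\lambda_i/\lambda_j)^2X_i$ for $1\le j<i$; \\
{[2]}\>if the coming $i$-step is a transfer, $T_{i-1}':=Q^2T_{i-1}'$; \\
{[3]}\>${\rm Reset}(i-1;T_1',\ldots,T_{i-1}')$; \\
{[4]}\>iterate once, with $\tau=\sqrt{T/X_i}$ if $T$ is given and
$\tau=\sigma$ otherwise.
\end{tabbing}
\begin{tabbing}
++++\=++\=++\=++\=\kill
\> {\bf Procedure} ${\rm Reset}(i;T_1,\ldots,T_i)$ \\
{[1]}\>if $i=0$, return; \\
{[2]}\>call ${\rm Step}(i)$ without a target, $m-2$ times; \\
{[3]}\>call ${\rm Step}(i)$ with target $T_i$; \\
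{[4]}\>${\rm Reset}(i-1;T_1,\ldots,T_{i-1})$.
\end{tabbing}
By induction, ${\rm Reset}(i)$ takes $m^i-1$ steps. The phase therefore has
$m^{d-1}$ steps, of which $(m-1)m^{d-1-i}$ are $i$-steps for $i<d$. When
$m\ge b_2+2$, all transfers have $\tau=\sigma$.

\begin{lemma}
\label{lem:phase}
Let $m$ be sufficiently large in terms of $d$. Suppose that phase $m$ starts
from a regular state with $\err\le1$, $X_d\ge1/4$ and
\begin{equation}
\lambda_j\ge Q^G\lambda_{j+1},\qquad Q^{-5}\le X_j\le Q^{-1/2}
\qquad(1\le j<d).
\label{eq:inv}
\end{equation}
Then every step of the phase has $0<\tau\le\sigma$ and
$\delta=O(Q^{-1/2})$, and multiplies $X_d$ by $1+O(Q^{-1/4})$. The final
state is regular and satisfies \eref{eq:inv} with $Q(m+1)$ in place of $Q$.
\end{lemma}
\begin{proof}
All implied constants depend only on $d$, and $m^{O(1)}$ denotes a factor
between $m^{-C}$ and $m^C$. We prove by induction over the steps that each
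$i$-step has $0<\tau\le\sigma$, that it satisfies the hypotheses of
Lemma~\ref{lem:sep} for its designated kind with $\epsilon=Q^{-1/2}$, and
that just before it
\begin{equation}
X_i\ge Q^{-K_i-2d-1},\qquad v_j/v_i=m^{O(1)}Q^{-1}\quad(1\le j<i),
\label{eq:ind}
\end{equation}
except that $v_{i-1}/v_i=m^{O(1)}Q$ before a transfer.

Assume this for all earlier steps. The relative errors in
Lemma~\ref{lem:sep} accumulate to at most
$(1+O(Q^{-1/4}))^{m^{d-1}}=1+o(1)$. The sum of the $\tau$'s is at most
$\kappa\log m$, and there are $O(1)$ transfers. Hence each eigenvalue has
changed by a factor $m^{O(1)}$ since the start of the phase, with an
exponent that does not depend on how many steps have been taken. In
particular, $\lambda_j/\lambda_{j+1}\ge Q^{G-1}$. Also $X_j\le\err\le1$ for
all $j$, and $X_d\ge1/5$. By \eref{eq:ind} and Lemma~\ref{lem:sep}, each
earlier $i$-step has produced
\begin{equation}
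Q^{-4}X_i\le X_j^+\le m^{O(1)}Q^{-1}X_i\qquad(j<i).
\label{eq:refresh}
\end{equation}

We first check the lower bound in \eref{eq:ind}, which is clear for $i=d$.
On entry to any call ${\rm Reset}(i)$ we have $X_j\ge Q^{-K_i}$ for all
$j\le i$. For the outermost call this follows from \eref{eq:inv}. Any other
call either begins together with an enclosing call and inherits its bound,
or directly follows an $(i+1)$-step. In the latter case \eref{eq:ind} and
\eref{eq:refresh} give $X_j\ge Q^{-K_{i+1}-2d-5}\ge Q^{-K_i}$. Inside the
call, each $i$-step is preceded by fewer than $m$ other $i$-steps, all with
$\tau=\sigma$, and by steps of smaller index. Since
$\sigma^{2m}\ge Q^{-2d}$, the bound follows. In particular, $X_i\ge Q^{-K_0}$
before every $i$-step.

Every target is at most $Q^{1-2(G-1)}$. So a step with a target has
$0<\tau^2\le Q^{3-2G+K_0}\le\sigma^2$.

On return from ${\rm Reset}(i-1;T_1',\ldots,T_{i-1}')$ we have
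$X_j=(1+o(1))T_j'$ for $j<i$. Indeed, the last $j$-step of the call is a
plain step with target $T_j'$, and all later steps of the call have smaller
index. During the call, $X_i$ changes by a factor $1+o(1)$ and the
eigenvalues by factors $m^{O(1)}$. Since
$v_j/v_i=\lambda_j^2X_j/(\lambda_i^2X_i)$, we obtain the rest of
\eref{eq:ind}, including the exception for transfers. Furthermore,
\begin{eqnarray*}
w_j/w_i&=&(v_j/v_i)(\lambda_i/\lambda_j)\ \le\ Q^{2-(G-1)}\ \le\ Q^{-1}
\qquad(j<i),\\
v_j/v_i&\le&w_j/w_i\ \le\ Q^{K_0-(G-1)}\ \le\ Q^{-1}\qquad(j>i).
\end{eqnarray*}
Together with $\sigma^4\ge\epsilon$, these are the hypotheses of
Lemma~\ref{lem:sep}. The induction is complete.

The only $d$-step is a transfer, so every step multiplies $X_d$ by
$1+O(Q^{-1/4})$. For $j<d$, we have $X_j\le2Q^{-1/2}$ throughout, by
\eref{eq:inv} and \eref{eq:refresh}. Since $\delta\approx v_iX_i$, and
$v_d\le\epsilon$ in the $d$-step, this gives $\delta=O(Q^{-1/2})$. Applying
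\eref{eq:refresh} to the $d$-step yields the required bounds on the final
$X_j$, because $\log Q(m+1)-\log Q(m)=\log m+O(1)$.

It remains to check that the eigenvalue ratios grow. Let $\Delta_i$ be the
change in $\log\lambda_i$ over the phase, and let
$\ell=\log(1/\sigma)=(d-1+o(1))\log m$. Plain $i$-steps with $i\ge2$
contribute $O(\sigma m^{d-2})=o(1)$ to $\Delta_i$. Lemma~\ref{lem:sep}
therefore gives
\begin{eqnarray*}
\Delta_1&=&(2\kappa+o(1))\log m-2b_2\ell,\\
\Delta_i&=&2(b_i-b_{i+1})\ell+o(1)\qquad(2\le i\le d).
\end{eqnarray*}
We have $\kappa-2db_2=G$, and $b_i-2b_{i+1}+b_{i+2}\ge G$ for $2\le i<d$.
Hence $\Delta_i-\Delta_{i+1}\ge(2G-o(1))\log m$ for every $i<d$. This
exceeds the required increase $G(\log m+O(1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $C_d=(d^2+1)\kappa$. Choose $m_0$ sufficiently large in terms of $d$,
$A_0$ and the sequence $\sigma_k$. For the moment write $Q=Q(m_0)$ and
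$\sigma=\sigma(m_0)$.

We first bring the state into the form \eref{eq:inv}. Apply
Lemma~\ref{lem:steer} with $\lambda$ equal to half the least eigenvalue of
$A_0$, with $\Lambda_j=2\Vert A_0\Vert(2Q^G)^{d-j}$, and with a small
$\theta$. Since $\kappa\ge G$, we have $n_0\le(d-1+o(1))m_0^d$. Then take one
plain step for each of $i=d,d-1,\ldots,1$, in this order, using
$$\tau=\sqrt{\zeta\xi_i/X_i},\qquad \xi_d=1,\qquad\xi_i=1/Q\quad(i<d),$$
where $\zeta>0$ is small.

Lemma~\ref{lem:sep} applies to these $d$ steps with $\epsilon=Q^{-1/2}$.
Indeed, a plain step with index $i$ multiplies $X_j$, for $j<i$, by a factor
$\approx(1-\tau^2)^2(\lambda_j/\lambda_i)^2$. This factor is bounded above
and below in terms of the $\Lambda$'s. So the hypotheses for indices $j<i$
hold if $\theta$ is small enough. For indices $j>i$ we have
$X_j\approx\zeta\xi_j$, so the hypotheses hold if $\zeta$ is then chosen
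small enough. This choice also makes each $\tau$ less than $\sigma$. At the
end, $X_j\approx\zeta\xi_j$ for all $j$ and
$\lambda_j\ge Q^G\lambda_{j+1}$. The iteration is homogeneous in $\p$, so we
may choose units in which $\err=1$ at this moment. Then \eref{eq:inv} holds
and $X_d\ge1/2$. At most $d^2m_0^d$ steps have been used.

Now run the phases $m=m_0,m_0+1,\ldots$. The series
$\sum_{m\ge m_0}m^{d-1}Q(m)^{-1/4}$ converges, and its sum is small when
$m_0$ is large. By induction, Lemma~\ref{lem:phase} applies to every phase
and $X_d$ never falls below $1/4$. By \eref{eq:err} and the same series, the
step lengths $\Vert\x_k-\x_{k-1}\Vert$ are summable. Thus $\x_k$ converges
to a point at which $\err\ge1/4$, and this point is not the minimizer.

Finally, we check the tolerances. Count the preparatory steps as part of
phase $m_0$. If iteration $k$ belongs to phase $m$, then
$0<\tau_k\le\sigma(m)$ and $k\le(d^2+1)m^d$. The function
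$k^{-1+1/d}\log k$ decreases for $k\ge8$, so
$$\sigma(m)\le C_dk^{-1+1/d}\log k\qquad(k\ge8).$$
This proves $\tau_k\le\sigma_k$ outside a finite set of indices that does
not depend on $m_0$. On that set, $\tau_k\le\sigma(m_0)\le\sigma_k$ when
$m_0$ is large.
\end{proof}

We remark that the preparatory steps are unnecessary if $f$ and $\x_0$ may
be chosen, since the initial state can then be taken to satisfy
\eref{eq:inv}. Letting $m_0$ grow shows that, for any fixed tolerance, an
entire infinite run on a suitable quadratic can remove an arbitrarily small
fraction of the initial error $f(\x_0)-\min f$.

\section{An example in two variables}
\label{sec:two}

The errors used in Section~\ref{sec:fail} are finely tuned. We show here
that no tuning is needed if the line search is loose enough. Let $n=2$, let
$a$ and $t$ be as in Section~\ref{sec:one}, and put $\rho=\det A/a^2$.

\begin{theorem}
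\label{thm:two}
Suppose that the initial state has $0<t\le1/2$ and $\rho\le1$. Then in every
run with $2/3\le\tau_k<1$ for all $k$, the error $f(\x_k)-\min f$ has a
positive limit.
\end{theorem}
\begin{proof}
Here $S$ is the scalar $a\rho$. Put $q=1+\tau-(1-\tau)t^2$ and
$\omega=\tau^2+(1-\tau)^2t^2$. Evaluating $A_+$ in \eref{eq:step} along
$\p_+$ and its perpendicular gives
$$\omega a_+=a\left(\tau^2q^2+\rho(1-\tau)^2t^2\right),\qquad
\omega a_+t_+=a\tau t\,|q-(1-\tau)\rho|.$$
If $0<t\le1/2$ and $\rho\le1$, then
$q\ge\frac{19}{20}(1+\tau)\ge\frac{19}{12}$ and
$\omega\le\tau^2(1+t^2/4)\le\frac{17}{16}\tau^2$. Therefore
$$0<t_+\le\frac{t}{\tau q}\le\frac{18}{19}\,t,\qquad
\frac{\rho_+}{\rho}=\frac{(1+\tau)^2a^2}{a_+^2}
\le\left(\frac{20}{19}\cdot\frac{17}{16}\cdot\frac{12}{19}\right)^2<\frac12.$$
So the hypotheses persist, and $t$ and $\rho$ decay geometrically.

The quantity $\psi_{d-1}$ in \eref{eq:ratio} is $\psi=(at)^2/\det A$, and
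$$\sqrt{\psi_+/\psi}=\frac{\tau(q-(1-\tau)\rho)}{(1+\tau)\omega}
\ge\frac1\tau\cdot\frac{1-(t^2+\rho)/5}{1+t^2/4}.$$
The product of the last fractions over all steps is positive. Hence before
step $k$ we have $\psi\ge c\prod_{j<k}\tau_j^{-2}$ for some $c>0$. The sum of
$(1-\tau_k^2)/(1+\psi)$ over the run is then at most
$$c^{-1}\sum_k(1-\tau_k^2)\prod_{j<k}\tau_j^2\le c^{-1}.$$
Each factor in \eref{eq:ratio} is at least $4/9$, so their product is
positive.
\end{proof}

If $A_0$ has two distinct eigenvalues, then the hypothesis holds on a
nonempty open set of starting points. It suffices that the gradient be
nearly, but not exactly, parallel to the dominant eigenvector. For a
concrete case, take
$$f(x,y)=x^2+y^2/2,\qquad\x_0=(1,1),$$
for which $t=2/9$ and $\rho=50/81$. SDICOV fails on this problem whenever
every step is at most one third of the exact step. Steps between $0.3$ and
$1/3$ of the exact step pass the test $|\tau_k|\le0.7$ used for the mesh
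problems in \cite{Vavasis}.

\section{Concluding remarks}

On a strictly convex quadratic, the invariant subspace that bounds the
length of an exact run of SDICOV also determines how much line search error
the method can tolerate. When its dimension is $d\ge2$, the critical
tolerance has order $k^{-1+1/d}\log k$, whatever the condition number.

Our constants $c_d$ and $C_d$ are far apart, and we have not tried to
optimize them. The negative results concern what an acceptance test can
guarantee. They do not say that a particular routine, such as the bisection
search in \cite{Vavasis}, will return the failing steps. We also do not know
how the method behaves under small random line search errors.

\end{document}
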